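# On the non-exponential convergence of Matching Pursuits in some wavelet packet dictionaries

Claude

*Autonomous unpublished manuscript*

**Abstract:** Villemoes proved that Matching Pursuit (MP) converges exponentially on every sum of two Walsh wavelet packets. We show that an arbitrarily small change of the filter can destroy this property. Our main result provides orthonormal filters of fixed finite length, as close as we wish to the Haar filter, and a sum of two of their wavelet packets on which the error of MP has exact order $n^{-s}$, for any sufficiently large $s$. With an infinite summable filter close to the Haar filter, in $\ell^2(\mathbb Z)$, the error on a sum of two atoms can stay above $n^{-1/2}$ up to a logarithmic factor. For Meyer wavelet packets of any finite depth, exponential convergence fails on some finite sums of atoms.

**Key-words:** matching pursuit, greedy algorithm, wavelet packets, sparse representation, lower bound.

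## 1 Introduction

Let $\mathcal D$ be a *dictionary* in a real Hilbert space, that is, a complete family of unit vectors called *atoms*. Matching Pursuit [9] approximates a vector $f$ by starting from $r_0=f$ and subtracting from each residual $r_n$ its projection onto a most correlated atom. When $f$ is a combination of a few atoms, one hopes that $\|r_n\|$ decays exponentially, as it does in finite dimension.

The model result is due to Villemoes [14]: for any combination $f$ of two Walsh wavelet packets in $L^2(\mathbb R)$, one has $\|r_n\|^2\le(3/4)^n\|f\|^2$. Building on work of Tropp [11], Gribonval and Vandergheynst [4] obtained exponential convergence on $m$-term sums in every dictionary of coherence $\mu$, provided that $m<(1+1/\mu)/2$. They observed that for Walsh packets this condition only allows $m=1$, and they asked for extensions to wider and more useful classes of dictionaries. The first class that comes to mind is that of the other wavelet packets [1], in which the Haar filter is replaced by another orthonormal filter.

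Slow convergence on finite sums is known for dictionaries built atom by atom for that purpose. DeVore and Temlyakov [3] obtained the lower bound $n^{-1/2}$ with two atoms. Livshitz and Temlyakov [7] lowered the exponent, and Klusowski and Siegel [5] reached the optimal value $0.182\ldots$. Livshitz [6] stated a polynomial lower bound for a dictionary of bounded cumulative coherence. These constructions do not apply to wavelet packets, where one filter determines all the atoms at all scales. To our knowledge, no wavelet packet dictionary was known in which exponential convergence fails on a finite sum.

We write $h^*$ for the Haar filter. For a finite filter $h$ close to $h^*$, let $\mathcal D(h)$ be the full wavelet packet dictionary of $L^2(\mathbb R)$, so that $\mathcal D(h^*)$ is the dictionary of Villemoes. Let $\mathcal D_L(h)$ be the wavelet packet dictionary of $\ell^2(\mathbb Z)$ of depth $L\le\infty$. Definitions are given in Section 2. Our main result is the following.

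**Theorem 1** *There is an absolute constant $C$ such that, for $0<\varepsilon\le1/25$ and $s\ge C\ln(1/\varepsilon)$, one can find an orthonormal filter $h$, with compactly supported scaling function $\varphi$, for which:*

1. *$h$ has length at most $1570$ and $\|h-h^*\|_1\le\varepsilon$;*
2. *on $f=3\varphi(\cdot-6)+2\varphi(\cdot-7)$, MP in $\mathcal D(h)$ satisfies $\|r_n\|\asymp n^{-s}$, however ties are broken.*

The exponent in Theorem 1 is large. Longer filters bring us close to the rate of DeVore and Temlyakov, for Orthogonal Matching Pursuit (OMP) as well.

**Theorem 2** *Let $0<\varepsilon\le1/25$. The following statements hold for both MP and OMP.*

1. *For each $n\ge1$ there are a finite filter with $\|h-h^*\|_1\le\varepsilon$ and a unit vector in the span of two atoms of $\mathcal D(h)$ such that $\|r_n\|\ge\varepsilon/(9\sqrt n)$.*
2. *There are a summable filter with $\|h-h^*\|_1\le\varepsilon$ and a unit vector in the span of two atoms of $\mathcal D_\infty(h)$ such that $\|r_n\|\ge c\,\varepsilon\,n^{-1/2}(\ln n)^{-2}$ for all $n\ge2$, with $c>0$ absolute.*

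These filters are designed for the purpose. If we allow more atoms and bound the depth, exponential convergence also fails in a classical dictionary.

**Theorem 3** *Let $h$ be a smooth Meyer filter and $1\le L<\infty$. For every large enough $m$, there are $m$ atoms of $\mathcal D_L(h)$ and a nonempty open subset of their span on which MP satisfies $\limsup_n\|r_n\|^{1/n}=1$.*

We obtain these featured results from the slightly more general Theorems 4–6. Section 2 gives definitions and two tools. Sections 3, 4 and 5 prove Theorems 1, 2 and 3 respectively. Section 6 explains what they imply for the approach of [4].

Several ingredients are borrowed. Section 4 combines the stability argument of [11, 4] with the lattice structure of filter banks [13]. As in [3], it makes the Pursuit follow an infinite expansion of a two-term sum. The uniqueness lemma of Section 5 belongs to the theory of Turán [12] and Nazarov [10]. The main new ingredient is the construction of Section 3, in which MP turns a two-term sum into a growing population of small copies of itself.

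## 2 Matching Pursuit(s) and wavelet packets

### 2.1 Matching Pursuits

For $0<\alpha\le1$, Weak($\alpha$) MP selects an atom $g_{n+1}$ such that
$$|\langle r_n,g_{n+1}\rangle|\ge\alpha\sup_{g\in\mathcal D}|\langle r_n,g\rangle|$$
and sets $r_{n+1}=r_n-\langle r_n,g_{n+1}\rangle g_{n+1}$. Plain MP is the case $\alpha=1$. In a Weak($\alpha$) *General* MP [4] the selection rule is the same, but $f-r_n$ may be any element of $\mathrm{span}(g_1,\dots,g_n)$. This includes OMP. A Pursuit stops if its residual vanishes.

### 2.2 Wavelet packet dictionaries

By a *filter* we mean a real sequence $h\in\ell^1(\mathbb Z)$ with
$$\sum_kh_kh_{k+2l}=\delta_{l,0},\qquad\sum_kh_k=\sqrt2 .$$
The Haar filter has $h_0^*=h_1^*=2^{-1/2}$ and no other nonzero entry. Put $h^0=h$ and $h^1_k=(-1)^kh_{1-k}$. The even translates of $h^0$ and $h^1$ form an orthonormal basis of $\ell^2(\mathbb Z)$ [2].

A *node* $\nu$ is an orthonormal sequence $(w_{\nu,k})_{k\in\mathbb Z}$. Its two *children* $\nu0$ and $\nu1$ are defined by
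$$w_{\nu e,l}=\sum_kh^e_{k-2l}\,w_{\nu,k},\qquad e=0,1 .$$
Together they form an orthonormal basis of the closed span of $\nu$. Taking the canonical basis of $\ell^2(\mathbb Z)$ as the *root*, at depth $0$, we let $\mathcal D_L(h)$ consist of the atoms of all nodes of depth at most $L$.

Suppose that $h$ is finite and $\|h-h^*\|_1<1$. Then $\hat h(\omega)=\sum_k h_ke^{-ik\omega}$ has no zero in $[-\pi/2,\pi/2]$. By Mallat's criterion [8, 2], the equation $\varphi=\sqrt2\sum_k h_k\varphi(2\cdot-k)$ has a compactly supported solution with orthonormal integer translates. We take $(\varphi(\cdot-k))_k$ as the root. It is the child $0$ of $(\sqrt2\varphi(2\cdot-k))_k$, and continuing upwards gives a tree with depths in $\mathbb Z$. The atoms of all its nodes form $\mathcal D(h)$.

In both settings, two distinct nodes are orthogonal unless one is an ancestor of the other.

### 2.3 Comparison with the Walsh dictionary

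Let $\nu'$ be a descendant of $\nu$, lying $d\ge1$ levels below it, and put $\Gamma(k,l)=\langle w_{\nu,k},w_{\nu',l}\rangle$. For the Haar filter, the corresponding matrix satisfies
$$|\Gamma^*(k,l)|=2^{-d/2}\ \text{ if } l=\lfloor k/2^d\rfloor,\qquad\Gamma^*(k,l)=0\ \text{ otherwise.}\tag{1}$$

**Lemma 1** *Let $\|h-h^*\|_1\le\varepsilon$ and $\rho=2^{-1/2}+\varepsilon$. For every $k$,*
$$\sum_l|\Gamma(k,l)|\le\rho^d,\qquad\sum_l|\Gamma(k,l)-\Gamma^*(k,l)|\le\rho^d-2^{-d/2}.\tag{2}$$
*If $\Lambda\subset\mathbb Z$ has at most $q$ points among any $2^d$ consecutive integers, then for every $l$,*
$$\sum_{k\in\Lambda}|\Gamma(k,l)|\le q\rho^d.\tag{3}$$

**Proof:** The matrix $\Gamma$ is a product of $d$ matrices $(h^e_{k-2l})$. Each is a Haar matrix, with absolute row sums $2^{-1/2}$, plus a matrix with absolute row sums at most $\varepsilon$. Expanding the product gives (2).

Next, $|h^e|\le2^{-1/2}\mathbf 1_{\{0,1\}}*(\delta_0+\sqrt2\,|h^e-(h^*)^e|)$ pointwise. The column $\Gamma(\cdot,l)$ is a translate of the convolution of $d$ such filters, upsampled by $1,2,\dots,2^{d-1}$. Its modulus is therefore at most $2^{-d/2}\mathbf 1_{[0,2^d)}*\pi$, for a nonnegative sequence $\pi$ of sum at most $(1+\sqrt2\varepsilon)^d$. This gives (3). ■

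### 2.4 Filters with a prescribed expansion

We will specify a filter through the expansion of one two-term sum.

**Lemma 2** *Let $u=(u_0,u_1)\ne0$ and $u^\perp=(-u_1,u_0)$. Let $c_k=(c^0_k,c^1_k)$ be a summable sequence in $\mathbb R^2$ with $\sum_j\langle c_j,c_{j+k}\rangle=|u|^2\delta_{k,0}$. Define*
$$(h_{2k},h_{2k+1})=|u|^{-2}\,(c^0_{-k}\,u+c^1_k\,u^\perp).\tag{4}$$
*If $\sum_k h_k=\sqrt2$, then $h$ is a filter, and for every node $\nu$ and $i\in\mathbb Z$,*
$$u_0w_{\nu,2i}+u_1w_{\nu,2i+1}=\sum_k\big(c^0_k\,w_{\nu0,i+k}+c^1_k\,w_{\nu1,i+k}\big).\tag{5}$$

**Proof:** Since $u\perp u^\perp$, we have $\sum_jh_jh_{j+2k}=|u|^{-2}\sum_j\langle c_j,c_{j+k}\rangle=\delta_{k,0}$. The definition of $h^1$ gives
$$(h^1_{2k},h^1_{2k+1})=|u|^{-2}(c^1_{-k}u-c^0_ku^\perp).$$
Hence the left side of (5) has inner product $u_0h^e_{-2k}+u_1h^e_{1-2k}=c^e_k$ with $w_{\nu e,i+k}$. ■

## 3 MP in compactly supported wavelet packets

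Let $\xi=1.11\ldots$ be the positive root of $\xi^7=\xi+1$.

**Theorem 4** *For every small enough $\kappa>0$ and every $0<\tau\le\kappa^{1179}$, there is a filter of length at most $1570$, with $\|h-h^*\|_1=O(\kappa)$ uniformly in $\tau$, that has the following property. For $\alpha\ge9/10$, every Weak($\alpha$) MP in $\mathcal D(h)$ on $f=3\varphi(\cdot-6)+2\varphi(\cdot-7)$ satisfies*
$$\|r_n\|\asymp n^{-s},\qquad s=\frac{\ln(1/\tau)}{\ln\xi}-\frac12,$$
*with constants depending on $\tau$.*

We will arrange that the *smallest* terms of the expansion (5) of $f$ form three copies of $f$. The Pursuit removes the other terms and is left with the copies. Those that start at an odd index are erased, and the others reproduce. The population must grow, but slowly, since otherwise an atom higher in the tree could correlate with many copies at once. The proof takes three lemmas.

### 3.1 Construction of the filter

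In this section $u=(3,2)$. We put $v=(5,1)/\sqrt2$ and $v'=(-1,5)/\sqrt2$, so that $|u|^2=|v|^2=|v'|^2=13$. In (4), the Haar filter corresponds to $c_k=v\,\delta_{k,0}$.

**Lemma 3** *Fix $p_1,\dots,p_M\in\mathbb R^2$ and let $N=3M+2$. There are distinct integers $\gamma_k\in[N+1,2N+1]$, $M<k\le N$, with the following property. For all small $\kappa>0$ and all $0<\tau\le\kappa^{3N+3}$, there is a filter of the form (4), with $\|h-h^*\|_1=O(\kappa)$, such that $c_k=0$ outside $[0,N]$ and*
$$c_0=v+O(\kappa),\qquad c_k=\tau p_k\ \ (1\le k\le M),\qquad c_k=\pm\kappa^{\gamma_k}\big(v'+O(\kappa)\big)\ \ (M<k\le N).$$
*The implied constants do not depend on $\tau$.*

**Proof:** Write $c_k=x_kv+y_kv'$. It suffices to solve
$$\Phi_k:=\sum_j(x_jx_{j+k}+y_jy_{j+k})=\delta_{k,0}\quad(0\le k\le N),\qquad\sum_ky_k=0,$$
with $x$ close to $\delta_0$. Indeed these equations give $(\sum x_k)^2=1$. Hence $\sum c_k=v$, so $\sum h_k=\sqrt2$ by (4).

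We introduce parameters $\zeta,\sigma$ and set
$$c_k=\zeta^2\sigma p_k\ \ (1\le k\le M),\qquad(x_k,y_k)=(\zeta^2X_k,\zeta Y_k)\ \ (M<k\le N),$$
with $Y_N=1$ and $y_0=-\sum_{k\ge1}y_k$. The vector $Z=(Y_{M+1},\dots,Y_{2M+1})$ is a further parameter. The $N+1$ unknowns are $x_0$, the vector $U=(Y_{N-1},\dots,Y_{N-M})$, and $X$.

For $k\ge1$, $\Phi_k/\zeta^2$ is a polynomial in all these variables. Let $R_k(Y)=\sum_jY_jY_{j+k}$, with missing entries taken to be zero. At $\zeta=\sigma=0$, the equations $\Phi_0=1$ and $\Phi_k/\zeta^2=0$ read
$$x_0^2=1,\qquad R_k(Y)=0\ \ (1\le k\le M),\qquad x_0X_k-Y_k\sum_jY_j+R_k(Y)=0\ \ (M<k\le N).$$
For $Z=0$ they have the solution $x_0=1$, $U=0$, $X_k=\delta_{k,N}$. There the Jacobian with respect to $(x_0,U,X)$ is block triangular, with diagonal blocks $2$, $\mathrm{Id}$, $\mathrm{Id}$. The implicit function theorem gives a solution depending smoothly on $(Z,\zeta,\sigma)$ near $0$.

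When $\zeta=\sigma=0$ and $1\le k\le M$, the equation $R_k(Y)=0$ says that
$$Y_{N-k}=-R_k(Z)+O(|Z||U|+|U|^2).$$
Smoothness gives $U=O(|Z|)$, and this formula improves it to $U=O(|Z|^2)$. For general small parameters we thus have
$$Y_{N-k}=-R_k(Z)+O(|Z|^3+|\zeta|+|\sigma|).$$

Now take $Y_j=\kappa^j$ for $M+1\le j\le2M+1$, $\zeta=\kappa^{N+1}$, and $\sigma=\tau/\zeta^2\le\zeta$. The error term above is $O(\kappa^{3M+3})$, so
$$Y_{N-k}=-\kappa^{2M+2+k}(1+O(\kappa)),\qquad1\le k\le M.$$
The entries of $Y$ therefore have the distinct orders $0$, $M+1,\dots,2M+1$, and $2M+3,\dots,N$ in $\kappa$. Adding $N+1$ to these orders defines the $\gamma_k$. Finally, $x_k=O(\zeta^2)=O(\kappa|y_k|)$ for $k>M$, while $x_0-1$ and $y_0$ are $O(\zeta)$. ■

We apply the lemma with $M=130$, so that $N=392$, and with
$$p_2=p_{65}=(0,3),\qquad p_3=p_{66}=(0,2),\qquad p_{129}=(3,0),\qquad p_{130}=(2,0),$$
all other $p_k$ being zero. The filter has length at most $4N+2=1570$, and $3N+3=1179$. For the rest of the section, the constants in $O(\cdot)$ are absolute and $\rho=2^{-1/2}+O(\kappa)$.

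### 3.2 A branching family of two-term sums

We call $P(\nu,a)=3w_{\nu,a}+2w_{\nu,a+1}$ the *pair* of the node $\nu$ with *start* $a$. It is *even* or *odd* according to the parity of $a$. By (5), an even pair has the expansion
$$
\begin{aligned}
P(\nu,2i)={}&\sum_{k\in\{0\}\cup(M,N]}\big(c^0_kw_{\nu0,i+k}+c^1_kw_{\nu1,i+k}\big)\\
&+\tau\big[P(\nu1,i+2)+P(\nu1,i+65)+P(\nu0,i+129)\big].
\end{aligned}\tag{6}
$$
The three pairs in the bracket are its *offspring*. An odd pair has no offspring. Let $\Pi_0$ consist of $f=P(\mathrm{root},6)$, and let $\Pi_{j+1}$ consist of the offspring of the members of $\Pi_j$. The pairs of $\Pi_j$ lie at depth $j$.

**Lemma 4**

1. *A node contains at most one even and one odd pair of $\Pi_j$. If it contains both, their starts differ by $63$. If the even one is $P(\nu,2i)$, then $w_{\nu0,i}$ is orthogonal to both atoms of the odd one.*
2. *At most $3\cdot2^{\lceil(d-1)/6\rceil}$ pairs of $\Pi_j$ lie below a given node of depth $j-d$, $d\ge1$. If $d\le5$, their starts differ pairwise by at least $4$.*
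3. *$\mathrm{card}(\Pi_j)\asymp\xi^j$.*

**Proof:** The first two assertions of item 1 follow from (6) by induction. Relative to $2i$, the odd pair has indices $63,64$ or $-63,-62$. The filter vanishes at these indices by (4), because $c_{\pm31}=c_{\pm32}=0$. This is the stated orthogonality.

Say that $P(\nu,2i)$ has *type* $t$ if $i=2+2^t$. Its offspring then start at
$$2^t+4,\qquad2^t+67,\qquad2^t+131.\tag{7}$$
For $t\ge1$, only the first is even, and it has type $t-1$. For $t=0$, only the last two are even, and they have types $5$ and $6$. Since $f$ has type $0$, all our even pairs have types in $\{0,\dots,6\}$. The graph of transitions between types is strongly connected. Its simple cycles both pass through $0$ and have lengths $6$ and $7$. The Perron–Frobenius theorem gives item 3, with $\xi^{-6}+\xi^{-7}=1$.

Item 2 is trivial for $j=0$. For $j\ge1$, the parents of the pairs in question descend from a single even pair in at most $d-1$ generations. This is the even pair of the given node, or $f$ if the node is above the root. Along a line of descent, occurrences of type $0$ are at least six generations apart. Hence there are at most $2^{\lceil(d-1)/6\rceil}$ parents. If $d\le5$, there is at most one parent, or there are two, of types $t$ and $t+1$ with $2\le t\le5$. The separation then follows from (7). ■

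### 3.3 The run of the Pursuit

The *removable terms* of an even pair are those in the first line of (6). The removable terms of an odd pair are its own two terms. For small $\kappa$, their moduli in decreasing order are
$$\tfrac5{\sqrt2}+O(\kappa),\qquad3,\qquad2,\qquad\tfrac1{\sqrt2}+O(\kappa),\tag{8}$$
followed by $\kappa^{\gamma_k}(\frac5{\sqrt2}+O(\kappa))$ and $\kappa^{\gamma_k}(\frac1{\sqrt2}+O(\kappa))$ in increasing order of $\gamma_k$.

**Lemma 5** *Let $\kappa$ be below a suitable absolute constant, and let $\alpha\ge9/10$. Starting from $\sum_{P\in\Pi_j}P$, Weak($\alpha$) MP subtracts all the removable terms, one per step, in nonincreasing order of modulus. It thereby reaches $\tau\sum_{P\in\Pi_{j+1}}P$.*

**Proof:** Suppose that the Pursuit has behaved in this way so far. Its residual is $r=\sum_Pr_P$, where $r_P$ is what is left of $P$. Let $\lambda$ be the largest modulus of a remaining removable term. Call an atom *due* if it carries such a term of modulus $\lambda$. We show that $\langle r,w\rangle$ is the coefficient of that term when $w$ is due, and that otherwise
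$$|\langle r,w\rangle|\le(0.85+O(\kappa))\lambda.\tag{9}$$
The lemma then follows by induction on the number of steps.

*Due atoms.* Let $w$ be due for a pair $P$ of the node $\nu$. By orthonormality, $\langle r_P,w\rangle$ is the required coefficient. The only other possible contribution comes from a second pair $P'$ of $\nu$.

If $P=P(\nu,2i)$ is even, then by (8) either $r_{P'}=0$ or $w=w_{\nu0,i}$. If $P$ is odd and $P'=P(\nu,2i)$, then (8) gives $r_{P'}=P'-c^0_0w_{\nu0,i}$. In each case $\langle r_{P'},w\rangle=0$, by item 1 of Lemma 4.

*Heads.* Let $k=0$ if $\lambda$ is one of the values (8). Otherwise let $k>M$ be the index of the vector $c_k$ to which $\lambda$ belongs. We define the *head* of a pair as follows.

- For an odd pair $P(\nu,a)$, the head is $r_P$. Its coefficients have moduli at most $\lambda$, with sum at most $5\lambda/3$. Its *footprint* is $\{a,a+1\}$.
- For an even pair $P(\nu,2i)$, the head consists of the remaining terms on $w_{\nu0,i+k}$ and $w_{\nu1,i+k}$. Their moduli have sum at most $(6/5+O(\kappa))\lambda$. Its footprint is $\{2i+2k,2i+2k+1\}$.

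The coefficients of $r_P$ outside its head have $\ell^1$ norm $O(\kappa\lambda)$. The odd heads vanish when $k\ne0$. Hence the footprints of the nonzero heads are the index sets of their pairs, all translated by $2k$, and the separations in Lemma 4 apply to them.

Now let $w$ be an atom that is not due.

*Case 1: $w$ has depth $j+d$ with $d\ge4$.* At most one node of depth $j$ contributes. By (2),
$$|\langle r,w\rangle|\le\big(\tfrac53\rho^4+\tfrac65\rho^3+O(\kappa)\big)\lambda\le(0.85+O(\kappa))\lambda.$$

*Case 2: $w$ has depth $j+d$ with $0\le d\le3$.* Again at most one node contributes. At a cost $O(\kappa\lambda)$, we keep only its heads and replace the inner products between atoms by their Haar values. By (1), $w$ then interacts with at most $8$ consecutive indices at depth $j$, hence with at most one head. Up to $O(\kappa\lambda)$, the contribution of that head is bounded as follows.

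| | $d=0$ | $d=1$ | $d=2,3$ |
|---|---|---|---|
| even head | $\frac6{5\sqrt2}\lambda$ | $\frac1{2\sqrt2}\lambda$ | $\frac6{5\sqrt2}\lambda$ |
| odd head | $\frac6{5\sqrt2}\lambda$ | $\frac1{\sqrt2}\lambda$ | $\frac56\lambda$ |

For an even head with $d=1$ and an odd head with $d=0$, the contribution is zero or a coefficient that is not due, and we use the list of moduli. For an odd head with $d=1$, the two indices lie in different blocks $\{2l,2l+1\}$, so only one contributes. The other entries follow from (1) and the $\ell^1$ bounds on the heads. All six are below $0.85\lambda$.

*Case 3: $w$ has depth $j-d$ with $1\le d\le5$.* By Lemma 4, at most six pairs contribute, and their nonzero heads have disjoint footprints. We make the same replacement as in Case 2. By (1), $w$ interacts with a single index at depth $j$, the same in every node. So at most one head contributes, and $|\langle r,w\rangle|\le(2^{-1/2}+O(\kappa))\lambda$.

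*Case 4: $w$ has depth $j-d$ with $d\ge6$.* The coordinates of each $r_P$ in its own node have moduli at most $\lambda$. For an even pair this holds because $\frac65\rho+O(\kappa)<1$. Hence (2) gives $|\langle r_P,w\rangle|\le\rho^d\lambda$. Using Lemma 4 and $2\rho^6<1$, we obtain
$$|\langle r,w\rangle|\le3\cdot2^{\lceil(d-1)/6\rceil}\rho^d\lambda\le\max(6\rho^6,12\rho^8)\,\lambda=\big(\tfrac34+O(\kappa)\big)\lambda.$$

This proves (9), with constants independent of $j$, of $\tau$ and of the step. ■

### 3.4 Rate of convergence

**Proof:** (of Theorem 4) By Lemma 5 and homogeneity, there are times $n_j$ at which
$$r_{n_j}=\tau^j\sum_{P\in\Pi_j}P.$$
Each pair has between $2$ and $2(N-M+1)$ removable terms. Hence $n_{j+1}-n_j\asymp\xi^j$, and $n_j\asymp\xi^j$ for $j\ge1$. The members of $\Pi_j$ are orthogonal, so
$$\|r_{n_j}\|^2=13\,\tau^{2j}\,\mathrm{card}(\Pi_j)\asymp(\tau^2\xi)^j=\xi^{-2sj}.$$
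Since $\|r_n\|$ is nonincreasing, the estimate $\|r_n\|\asymp n^{-s}$ extends to all $n\ge1$. ■

To get Theorem 1, take for $\kappa$ a small absolute multiple of $\varepsilon$, and put $\tau=\xi^{-s-1/2}$.

## 4 Pursuits with long filters

We now place a two-term sum in the closed span of an orthonormal set of atoms that the Pursuit cannot leave.

**Theorem 5** *Let $0<\varepsilon\le1/25$, and let $t_1\ge t_2\ge\dots\ge0$ satisfy $\sum t_i\le\varepsilon/3$. There are a filter with $\|h-h^*\|_1\le\varepsilon$ and a unit vector $f$ in the span of two root atoms such that, for $\alpha>4/5$, every Weak($\alpha$) General MP on $f$ in $\mathcal D_\infty(h)$ satisfies*
$$\|r_n\|^2\ge\frac12\sum_{i>n}t_i^2 .$$
*If only finitely many $t_i$ are nonzero, then $h$ is finite and the bound also holds in $\mathcal D(h)$.*

**Proof:** Starting from the column vector $(1,0)$, apply successively, for $i=1,2,\dots$, the matrices
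$$\frac1{\sqrt{1+t_i^2}}\begin{pmatrix}1&-t_iz^{-32^i}\\t_iz^{32^i}&1\end{pmatrix}.$$
They are unitary for $|z|=1$. The result converges, in the $\ell^1$ norm of the coefficients, to a function $\sum_k c_kz^k$ with values in the unit sphere. Hence $\sum_j\langle c_j,c_{j+k}\rangle=\delta_{k,0}$.

Put $K=\prod_i(1+t_i^2)^{-1/2}$, so that $K^2\ge1/2$. Each finite set $S=\{i_1<i_2<\cdots\}$ of positive integers contributes the coefficient $\pm K\prod_{i\in S}t_i$. It appears in the component $e(S)=\mathrm{card}(S)\bmod2$, at the position $k(S)=32^{i_1}-32^{i_2}+\cdots$. Distinct sets have distinct positions.

We have $\sum c_k=(\cos\theta,\sin\theta)$ with $\theta=\sum\arctan t_i$. Apply Lemma 2 with $u=(\cos(\frac\pi4-\theta),\sin(\frac\pi4-\theta))$. The blocks (4) sum to $(1,1)/\sqrt2$. Therefore $h$ is a filter, and
$$\|h-h^*\|_1\le2\sum_{k\notin\{0,1\}}|h_k|\le2\sqrt2\Big(\prod_i(1+t_i)-1\Big)\le\varepsilon.$$
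By (5), the vector $f=u_0w_{\mathrm{root},0}+u_1w_{\mathrm{root},1}$ lies in the closed span of the orthonormal atoms $g_S=w_{e(S),k(S)}$ of depth $1$.

We claim that every other atom $w$ satisfies
$$\sum_S|\langle w,g_S\rangle|\le4/5.\tag{10}$$
Here $\rho<3/4$. If $w$ has depth $1$, the sum is zero.

If $w$ has depth $1-d$ with $d\ge1$, its Haar counterpart interacts with at most one $g_S$, since the positions are distinct. Applying (2) to both children of the root bounds the sum by $2\rho^d-2^{-d/2}\le4/5$.

Suppose that $w$ has depth $1+d$ with $d\ge1$. The positions have digits in $\{-1,0,1\}$ in base $32$, with zero units digit. Two positions whose highest differing digit is the $i$-th are more than $32^i/2$ apart. Thus $2^d$ consecutive integers contain at most $3^{\lfloor d/5\rfloor}$ positions. By (3), the sum is at most $3^{\lfloor d/5\rfloor}\rho^d\le3/4$. This proves (10).

For $r$ in the closed span of the $g_S$, (10) gives $|\langle r,w\rangle|\le\frac45\sup_S|\langle r,g_S\rangle|$. By induction, the Pursuit selects only atoms $g_S$. After $n$ steps it has changed at most $n$ of the coefficients $\pm Kt_i$ attached to the singletons, and the bound follows. ■

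Theorem 2 follows from two choices. For item 1, take $t_i=\varepsilon/(6n)$ for $i\le2n$ and $t_i=0$ afterwards. For item 2, take $t_i=c'\varepsilon/(i\ln^2(i+1))$ with $c'$ small.

## 5 MP in Meyer wavelet packets

A smooth Meyer filter is rapidly decreasing and satisfies $\hat h=\sqrt2$ on $[-\pi/3,\pi/3]$ [2]. We need slightly less.

**Theorem 6** *Let $h$ be a filter with $\sum k^2|h_k|<\infty$ and $\hat h=\sqrt2$ near $0$, and let $1\le L<\infty$. There is $\delta>0$ such that, for every finitely supported $f$ with $\|f-h\|_2<\delta$, MP in $\mathcal D_L(h)$ satisfies $\limsup_n\|r_n\|^{1/n}=1$.*

We will see that MP first selects the atom $h$ and can never undo this choice, whereas exponential convergence would force it to. We need three lemmas, and we keep the hypotheses of the theorem throughout.

### 5.1 The first choice is never undone

**Lemma 6** *There is $C_0=C_0(h,L)$ such that, for MP started from any $r\in\ell^2(\mathbb Z)$, the moduli of the coefficients of all the steps that select $h$ have sum at most $C_0\|r\|$.*

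**Proof:** Each atom $w$ is the translate, by an integer $x(w)$, of one of finitely many sequences with finite second absolute moment. We take $x(h)=0$. Let $\beta_k=(1+b|k|)^{-2}$. Since $|\beta_k/\beta_x-1|\le(1+b|k-x|)^2-1$, we can fix $b>0$ so small that every atom satisfies
$$\sum_k|w(k)|\,|\beta_k/\beta_{x(w)}-1|\le1/6.$$

Put $E(r)=\sum_k\beta_kr(k)^2$ and $B=\sum_k\beta_k$. Consider a step $r'=r-aw$ with $a=\langle r,w\rangle\neq0$. The dictionary contains the canonical basis, so $\|r\|_\infty\le|a|$. It follows that $E(r)\le Ba^2$, and that
$$E(r)-E(r')=2a\sum_k\beta_kr(k)w(k)-a^2\sum_k\beta_kw(k)^2\ge\Big(2\cdot\frac56-\frac76\Big)\beta_{x(w)}a^2 .$$
Therefore
$$\sqrt{E(r)}-\sqrt{E(r')}\ge\frac{\beta_{x(w)}|a|}{4\sqrt B}.$$
Summing over all steps gives the result with $C_0=4\sqrt B$. ■

### 5.2 Uniqueness of exponentially convergent expansions

Statements of the following type are classical (see [12, 10]). We include a proof by Turán's method, with an auxiliary polynomial of the kind used by Halász.

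**Lemma 7** *Let $F(\omega)=\sum_{j\ge1}b_je^{ik_j\omega}$, with arbitrary integers $k_j$ and $b_j=O(e^{-5\theta j})$ for some $\theta>0$. If $F$ vanishes on an interval $[x_0,x_0+\ell]$ with $\ell>0$, then $F\equiv0$.*

**Proof:** Choose $a<1$ close to $1$, and then $K$ large, so that the polynomial
$$q(z)=(1-z)\frac{1-(az)^K}{1-az}$$
satisfies $|q|\le e^\theta$ on the closed unit disc. It has degree $K$ and no zero in the open disc, with $q(0)=1$ and $q(1)=0$.

For $n\ge1$, put $m=\lceil\theta n\rceil$, $\Delta=\ell/(Kn+m)$ and $A(z)=\prod_{j\le n}q(ze^{-ik_j\Delta})$. Harnack's inequality for $\theta n-\ln|A|$ gives $|1/A|\le e^{2\theta n}$ on $|z|=1/2$. By Cauchy's estimates, the Taylor polynomial $T$ of $1/A$ of degree $m-1$ satisfies $|T|\le2^me^{2\theta n}$ on $|z|=1$. Thus
$$Q:=AT=1+\sum_{l=m}^{Kn+m}Q_lz^l,\qquad|Q|\le2e^{4\theta n}\ \text{ on }|z|=1.$$

Let $x\in[x_0-\ell\theta/(K+\theta),\,x_0]$. The points $x+l\Delta$ with $m\le l\le Kn+m$ lie in $[x_0,x_0+\ell]$, so
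$$F(x)=F(x)+\sum_{l=m}^{Kn+m}Q_lF(x+l\Delta)=\sum_{j>n}b_je^{ik_jx}Q(e^{ik_j\Delta})=O(e^{-\theta n}).$$
Letting $n\to\infty$, we see that $F$ vanishes on an interval that is longer by a fixed factor. Iterating covers a period. ■

**Lemma 8** *Suppose that $\sum_nb_ng_n=0$, with $g_n\in\mathcal D_L(h)$ and exponentially decaying $b_n$. Then, for each atom, the coefficients attached to it sum to zero.*

**Proof:** The statement is clear for $L=0$, and we use induction on $L$. Label the nodes by binary words $\nu=e_1\cdots e_d$. Let $F_\nu(\omega)$ be the sum of the terms $b_ne^{-ik\omega}$ over all $n$ and $k$ such that $g_n$ is the atom $w_{\nu,k}$. Taking Fourier transforms gives
$$\sum_\nu F_\nu(2^d\omega)\prod_{l=1}^d\widehat{h^{e_l}}(2^{l-1}\omega)=0.$$
Since $|\hat h(\omega)|^2+|\hat h(\omega+\pi)|^2=2$, the pair $(\widehat{h^0},\widehat{h^1})$ equals $(\sqrt2,0)$ near $0$ and $(0,-\sqrt2e^{-i\omega})$ near $\pi$. Hence
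$$F_{\mathrm{root}}(\omega)=-\sum_{d=1}^L2^{d/2}F_{0^d}(2^d\omega)\quad\text{near }0,$$
$$F_{\mathrm{root}}(\omega)=e^{-i\omega}\sum_{d=1}^L2^{d/2}F_{10^{d-1}}(2^d\omega)\quad\text{near }\pi.$$
By Lemma 7, both identities hold everywhere. The first shows that $F_{\mathrm{root}}$ has only even frequencies, and the second that it has only odd ones. So $F_{\mathrm{root}}=0$.

The remaining atoms form two mutually orthogonal isometric copies of $\mathcal D_{L-1}(h)$, to which the induction hypothesis applies. ■

### 5.3 Failure of exponential convergence

**Proof:** (of Theorem 6) By Lemma 8, no other atom equals $\pm h$. Along each of the finitely many nodes, the inner products with $h$ tend to zero. Hence $\sup_{w\ne h}|\langle h,w\rangle|<1$.

For small $\delta$, MP therefore selects $h$ first, with a coefficient at least $1-\delta$, and $\|r_1\|\le\|f-h\|<\delta$. By Lemma 6, the total coefficient that MP gives to $h$ is at least $1-\delta-C_0\delta$. We take $\delta$ small enough for this to be positive.

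If $\|r_n\|$ decayed exponentially, so would the coefficients of the Pursuit. Subtracting the finite expansion of $f$ in the canonical basis would give a series that contradicts Lemma 8. ■

Theorem 3 follows by taking the $m$ canonical basis vectors nearest to the origin.

## 6 Connection with the stability condition

The results of [4] rest on the condition
$$\eta(I)=\sup_{k\notin I}\|\mathbf D_I^\dagger g_k\|_1<1,$$
where $\mathbf D_I$ is the synthesis operator of the atoms indexed by $I$. For finite $I$, it implies exponential convergence of MP on the span of these atoms [4, Theorem 1]. Section 5 of [4] interprets the theorem of Villemoes by enclosing any two Walsh atoms in a small set that satisfies this condition.

In the dictionaries of Theorem 1, no finite set containing $\varphi(\cdot-6)$ and $\varphi(\cdot-7)$ can satisfy it. An infinite stable set does not replace a finite one: inequality (10) says that $\eta(I)\le4/5$, and it is exactly what forces the slow convergence in Theorem 5.

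There is also a consequence for criteria based on coherence. For $\varepsilon\le1/25$ we have
$$\rho^d-2^{-d/2}\le d\rho^{d-1}\varepsilon\le2\varepsilon\qquad(d\ge1).$$
By Lemma 1, every entry of the Gram matrix of $\mathcal D(h)$ is then within $2\varepsilon$ of the corresponding Walsh entry. The coherences differ by at most $2\varepsilon$, and the values $\mu_1(m)$ of the Babel functions by at most $2m\varepsilon$. Theorem 1 thus gives the following.

**Corollary 1** *Suppose that a condition on dictionaries implies exponential convergence of MP on all two-term sums, and is open for the uniform distance between Gram matrices. Then the Walsh wavelet packet dictionary does not satisfy it.*

In particular, the result of Villemoes cannot be recovered from any strict inequality between continuous functions of finitely many values of $\mu_1$, however much the condition $\mu_1(m)+\mu_1(m-1)<1$ of [4] is refined.

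## 7 Conclusions

Exponential convergence of MP on sums of two atoms does not extend from Walsh packets to compactly supported wavelet packets in general, even for filters of bounded length arbitrarily close to the Haar filter. On longer finite sums it also fails for Meyer packets of finite depth.

Theorem 1 concerns specially constructed filters and one particular signal, and we have not tried to optimize its length or its exponent. Our arguments do not decide the cases of the Daubechies filters or of Meyer packets of unbounded depth. It remains open whether the Haar filter is essentially the only finite filter for which MP converges exponentially on every finite sum of wavelet packets.
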